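\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Price}{\mathrm{Price}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Tight Analysis of the Price of Parameter Design in Differentially Private Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differentially private federated learning (DPFL) can train a convex model with an error that depends on an effective dimension rather than on the number $d$ of parameters. For this, the noise must be matched to the task. Gu et al.\ express the match by the rule $k\sigma^2T=qK$ and fit the constant $k$ on a small public pilot. This paper determines what it costs not to know $k$. For $K$ clients and privacy level $\epsilon$, let $b=K\epsilon$ under central privacy and $b=\sqrt K\epsilon$ under local privacy. With a pilot of $N$ public clients, the best private algorithm exceeds the error guarantee of correctly tuned DP-FedSGD by the factor $\max\{1,\min\{d^{1/6},\,b/(N+1)\}\}$, up to logarithms. Tuning on private data alone therefore has a polynomial price, and about $b$ public clients are necessary and sufficient to remove it. The lower bound holds for all private algorithms and any number of rounds. The matching protocols use only noisy averages and one round of validation.
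\end{abstract}

\section{Introduction}

Federated learning lets many clients train one model while their data stay with them \cite{mcmahan}. The exchanged updates can still reveal those data, so differentially private federated learning (DPFL) perturbs them with Gaussian noise \cite{abadi}. The noise level ($\sigma$), the number of communication rounds ($T$) and the sample ratio ($q$) must then be chosen before training.

Gu et al.\ \cite{gu} treated this choice as a bi-objective problem under a limit on $T$. They minimized the privacy leakage together with an upper bound on the utility loss, and found that the Pareto optimal parameters for $K$ clients satisfy
\begin{equation}\label{eq:rule}
k\sigma^2T=qK .
\end{equation}
In words, the total noise variance added to each coordinate of the model should be $1/k$. The constant $k$ depends on the task, and they estimate it in a pilot experiment on public data. This raises two questions. \emph{Is the pilot needed, or can the private data supply $k$? If it is needed, how large must it be?}

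Existing theory suggests that no pilot is needed, since selecting the best of many private runs costs little privacy \cite{liutalwar,papernot}. Selection, however, needs a validation score that can be estimated privately. The runs that escape the ambient dimension $d$ return models of norm about $\sqrt{d/k}$. At such a model, one client can change the average loss by far more than the errors being compared. We show that no algorithm can avoid this obstruction, and we determine how much public data removes it.

We consider convex Lipschitz losses. A task of effective dimension $m$ is solved by DP-FedSGD with error $\tO(\sqrt m/b)$ if $k$ is proportional to $m$. Here $b=K\epsilon$ under central privacy and $b=\sqrt K\epsilon$ under local privacy. The \emph{price of parameter design} is the smallest factor by which a single algorithm can stay within this benchmark for all $m$. With $N$ public clients, our main result (Thm.~\ref{thm:price}) gives
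\begin{equation}\label{eq:main}
\Price=\tilde\Theta\Big(\max\Big\{1,\ \min\Big\{d^{1/6},\ \frac{b}{N+1}\Big\}\Big\}\Big).
\end{equation}
The contributions are as follows.

\begin{itemize}
\item We prove a lower bound for every private algorithm (Thm.~\ref{thm:lower}). Without a sufficiently large pilot, error $\lambda/b$ on the easiest tasks forces error about $\sqrt d/(\lambda b)$ on some task of effective dimension about $\lambda^2$. In particular, the known dimension-independent rates of \cite{song} and \cite{li} cannot be attained by one algorithm.
\item We give a federated protocol without public data that attains this whole trade-off (Thm.~\ref{thm:nopilot}). Its price is polylogarithmic when the effective dimension is known to be at least $\sqrt d$.
\item We give a protocol with a pilot that has error $\tO(\sqrt m\,(1/b+1/N))$ for all $m$ at once and returns a model of dimension-free norm (Thm.~\ref{thm:pilot}). It reaches the benchmark with $N\approx b$, whereas the standard guarantee for training on the pilot alone needs $N\approx b^2/m$.
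\end{itemize}

\begin{table}[htbp]
\caption{Table of Notation}
\centering
\begin{tabular}{ll}
\hline
Notation & Meaning\\
\hline
$K$, $N$ & number of clients, size of the public pilot\\
$d$, $m$ & number of model parameters, effective dimension\\
$f_i$, $F$, $F^*$ & loss of client $i$, average loss, infimum of $F$\\
$G$, $R$ & Lipschitz constant, distance scale (both known)\\
$\sigma$, $T$, $\eta$ & noise level, communication rounds, learning rate\\
$b$ & $K\epsilon$ (central model) or $\sqrt K\epsilon$ (local model)\\
$\alpha_m$ & benchmark error $GR\sqrt m/b$\\
$\gamma_m$ & Gaussian measure $\mathcal N(0,(R^2/m)I_d)$\\
$\tO$, $\tilde\Omega$, $\tilde\Theta$ & bounds up to powers of $\log(2dK/\delta)$ (omit $\delta$ in the local model)\\
\hline
\end{tabular}
\end{table}

\section{Related Work}

\subsection{Dimension-Independent Private Learning}

The worst-case error of private convex learning is of order $\sqrt d/(K\epsilon)$, up to logarithms, with or without constraints \cite{bst,lee}. On an unconstrained domain, better rates hold for generalized linear models \cite{jain}, for features of low rank \cite{song}, for gradients with decaying restricted Lipschitz coefficients \cite{li,lee}, and for Hessians of small trace \cite{ma}. These results set the parameters from the assumed structure. Our subject is the case in which that structure is unknown.

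\subsection{Parameter Design and Adaptivity}

Private validation and selection are studied in \cite{chaudhuri,liutalwar,papernot}, and selection through federated primitives in \cite{asi26}. Transfer of hyperparameters from cheaper experiments is studied in \cite{gu,koskela,wang}. Private convex optimization can adapt to an unknown growth condition at logarithmic cost \cite{asi21}. Our notion of price follows the price of adaptivity of Carmon and Hinder \cite{carmon}, who consider unknown distance and Lipschitz constants without privacy. We know of no earlier polynomial lower bound for private adaptation to an effective dimension.

\subsection{Learning with Public Data}

Public samples can provide a cover of the hypothesis class \cite{alon} or a subspace for the gradients \cite{zhou}. The closest result to Thm.~\ref{thm:pilot} is due to Ullah et al.\ \cite{ullah}. For generalized linear models, they show that about $K\epsilon$ unlabeled public samples are sufficient and necessary for the dimension-independent rate. We find the same threshold for adaptation over general convex losses, where there are no features to project onto.

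\section{Parameter Design in DPFL}

In this section we describe the training model and define the price of parameter design.

\subsection{Setting and Threat Model}

Client $i\in[K]$ holds a convex $G$-Lipschitz loss $f_i:\mathbb R^d\to\mathbb R$. We call $(f_1,\dots,f_K)$ a \emph{federation} and write $F=\frac1K\sum_if_i$ and $F^*=\inf F$. The symbol $\nabla f_i(w)$ denotes the subgradient of least norm. Two federations are neighbors if they differ in one loss. Let $0<\epsilon\le1$. We consider two threat models.

\begin{enumerate}
\item \emph{Central model}, with $b=K\epsilon$. The output is $(\epsilon,\delta)$-differentially private. We assume $0<\delta\le c_0\epsilon/\sqrt d$ for a small universal constant $c_0$. The lower bound allows a trusted curator. Our protocols need only secure summation.
\item \emph{Local model}, with $b=\sqrt K\epsilon$. Each client message is computed from that client's loss, its private coins and the earlier messages. Any pattern of interaction is allowed. The transcript is $\frac{\epsilon^2}2$-zCDP \cite{bun}: on neighbors, its R\'enyi divergence of every order $\beta>1$ is at most $\beta\epsilon^2/2$. This includes all $\epsilon$-differentially private protocols.
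\end{enumerate}

Throughout, $b\ge1$. A \emph{pilot} is a public list of the losses of $N\ge0$ clients, drawn independently and uniformly from $[K]$. Privacy is required for every fixed value of this list, so the pilot itself is not protected.

\begin{algorithm}[htbp]
\caption{DP-FedSGD, with full participation ($q=1$) and one local step}
\label{alg:sgd}
\begin{algorithmic}[1]
\STATE $w_0\gets0$
\FOR{$t=0,\dots,T-1$}
\STATE Each client $i$ sends $-\eta\nabla f_i(w_t)+\mathcal N(0,\sigma^2I_d)$
\STATE $w_{t+1}\gets w_t+{}$the average of the messages
\ENDFOR
\STATE Return $\bar w=\frac1T\sum_{t<T}w_t$
\end{algorithmic}
\end{algorithm}

\subsection{Privacy Leakage, Utility Loss, and Training Efficiency}

\noindent\textbf{Privacy Leakage.}
In a \emph{noisy average}, each client sends a vector of norm at most $a$ plus $\mathcal N(0,\sigma^2I)$. We call $2a\sqrt K/\sigma$ its \emph{cost}. The total cost $\beta$ of an adaptive sequence of noisy averages is the square root of the sum of the squared costs. By composition of Gaussian mechanisms \cite{bun}, the individual messages are $\frac{\beta^2}{2K}$-zCDP and their sums are $\frac{\beta^2}{2K^2}$-zCDP. Also, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differential privacy \cite{bun}. Hence it suffices to have $\beta\le b$ in the local model and $\beta\le b/\sqrt{8\log(1/\delta)}$ in the central model.

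\noindent\textbf{Utility Loss.}
The error of an output $W$ is $\E F(W)-F^*$. The expectation is over the coins and the pilot.

\noindent\textbf{Training Efficiency.}
We count communication rounds. A \emph{run at level $m$ with budget $b_1\le b$} is Algo.~\ref{alg:sgd} with
\begin{equation}\label{eq:params}
\frac{\sigma^2T}{K}=\frac{R^2}{4m},\qquad \eta T=\frac{Rb_1}{G\sqrt m},\qquad T\ge\frac{b_1^2}{m}.
\end{equation}
The first condition is Eq.~\eqref{eq:rule} with $k=4m/R^2$. The total cost of the run is $2\eta G\sqrt{KT}/\sigma=4b_1$.

\subsection{The Price of Parameter Design}

\begin{definition}[Effective dimension]
For $m\ge1$, let $\alpha_m=GR\sqrt m/b$ and $\gamma_m=\mathcal N(0,(R^2/m)I_d)$. The class $\mathcal C_m$ consists of the federations with $F^*>-\infty$ and
\[
\gamma_m\big(\{w:F(w)\le F^*+\alpha_m\}\big)\ge e^{-m}.
\]
For a given algorithm, $\err(m)$ denotes its worst-case error on $\mathcal C_m$.
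\end{definition}

Remark~\ref{rem:examples} places the usual examples in these classes. Lemma~\ref{lem:run} shows that a run at level $m$ has error $\tO(\alpha_m)$ on $\mathcal C_m$. This is the benchmark for a designer who knows $k$.

\begin{definition}[Price]
For an integer $m_*\ge1$, $\Price(m_*,N)$ is the infimum of all $\rho\ge1$ for which some private algorithm with a pilot of size $N$ satisfies
\[
\err(m)\le\rho\,\alpha_m\qquad\text{for all }m\ge m_*.
\]
\end{definition}

The floor $m_*$ can express prior knowledge. It can also express an efficiency constraint, since by Eq.~\eqref{eq:params} a limit of $T$ rounds allows the levels $m\gtrsim b^2/T$.

\section{Theoretical Analysis}

We first analyze one run in Sect.~\ref{sec:run}. Sect.~\ref{sec:lower} proves the lower bound. Sects.~\ref{sec:nopilot} and~\ref{sec:pilot} give the protocols, and Sect.~\ref{sec:price} combines the results.

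We use four standard facts about $\gamma=\mathcal N(0,s^2I)$ and $Z\sim\gamma$.
\begin{itemize}
\item[(F1)] Every law $\nu$ has a coupling $U\sim\nu$ with $\E\|U-Z\|^2\le2s^2\KL(\nu\|\gamma)$ \cite{talagrand}. In particular $\|\E U\|^2\le2s^2\KL(\nu\|\gamma)$.
\item[(F2)] If $Q$ has a log-concave density with respect to $\gamma$ and $\phi$ is $L$-Lipschitz, then $\log\E_Qe^{\theta(\phi-\E_Q\phi)}\le\theta^2L^2s^2/2$ for all real $\theta$ \cite{bgl}.
\item[(F3)] $-\log\E_Pe^{-\phi}\le\E_\nu\phi+\KL(\nu\|P)$ for all laws $P$ and $\nu$.
\item[(F4)] $\E\phi(\theta Z)\le\E\phi(Z)$ for convex $\phi$ and $0\le\theta\le1$.
\end{itemize}

\subsection{Training with a Known Constant}\label{sec:run}

For a federation in $\mathcal C_m$, let $S=\{F\le F^*+\alpha_m\}$. Let $\nu$ be $\gamma_m$ conditioned on $S$, and let $v\in S$ be its mean. Then $\KL(\nu\|\gamma_m)\le m$. By (F1) there are $U\sim\nu$ and $Z\sim\gamma_m$ with
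\begin{equation}\label{eq:coupling}
\E\|U-Z\|^2\le2R^2,\qquad\|v\|^2\le2R^2 .
\end{equation}

\begin{lem}\label{lem:class}
(a) If $m\le m'$, then $\mathcal C_m\subseteq\mathcal C_{m'}$.

(b) Suppose $F\le F^*+\alpha_m$ on $u+Y$, where $\|u\|\le R$, $Y=-Y$ and $\gamma_m(Y)\ge e^{-m/2}$. Then the federation is in $\mathcal C_m$.
\end{lem}

\begin{proof}
(a) Let $\theta=\sqrt{m/m'}$, and let $\nu'$ be the law of $v+\theta(U-v)$. By convexity it is supported on $S$. After dividing by $\theta$, we see that $\KL(\nu'\|\gamma_{m'})$ is the divergence of $U+(\theta^{-1}-1)v$ from $\gamma_m$. This equals
\[
\KL(\nu\|\gamma_m)+(\theta^{-2}-1)\frac{m\|v\|^2}{2R^2}\le\frac m{\theta^2}=m'.
\]
Every law supported on $S$ has divergence at least $-\log\gamma_{m'}(S)$, and $\alpha_m\le\alpha_{m'}$. This proves (a).

(b) By symmetry, $\gamma_m(u+Y)=e^{-m\|u\|^2/(2R^2)}\int_Y\cosh(m\ip uz/R^2)\,d\gamma_m(z)\ge e^{-m}$.
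\end{proof}

\begin{remark}\label{rem:examples}
Suppose $F$ has a minimizer of norm at most $R$. If $F$ depends only on a projection $Pw$ of rank $r$, then $Y=\{\|Pz\|\le\alpha_m/G\}$ shows that $m=O(r\log 2b)$ suffices. Thus every such federation has effective dimension $\tO(d)$. If each $f_i$ is a $G$-Lipschitz function of $\ip{x_i}w$ with $\|x_i\|\le1$, then $Y=\{\frac1K\sum_i|\ip{x_i}z|\le2R/\sqrt m\}$ shows that $m=2b$ suffices. In these two cases $\alpha_m$ is the rate of \cite{song} and of \cite{jain}, respectively, up to logarithms.
\end{remark}

For a run, let $g_t=\frac1K\sum_i\nabla f_i(w_t)$ and $y_t=\eta\sum_{t'<t}g_{t'}$. Then $w_t=Z_t-y_t$, where $Z_t$ is the accumulated noise. Define
\[
A_t=\ip{g_t}{w_t-v}+\alpha_m,\qquad A=\frac1T\sum_{t<T}A_t .
\]
The next lemma bounds the error. It also shows that the iterates stay within $O(R)$ of pure noise, which both protocols will need. Its potential averages over the future noise, in the spirit of random playout \cite{rakhlin}.

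\begin{lem}\label{lem:run}
On a federation in $\mathcal C_m$, a run at any level $m'\ge m$ satisfies
\[
F(\bar w)-F^*\le A,\qquad \E A\le\frac{5GR\sqrt{m'}}{b_1},\qquad \E\|y_t\|^2\le36R^2\quad(t\le T).
\]
\end{lem}

\begin{proof}
For $u\in S$, convexity gives $\ip{g_t}{w_t-u}\ge F(w_t)-F^*-\alpha_m\ge-\alpha_m$. Therefore
\begin{equation}\label{eq:At}
A_t\ge F(w_t)-F^*\ge0,\qquad\ip{g_t}{u-v}\le A_t\quad\text{for all }u\in S .
\end{equation}
The first claim follows from Jensen's inequality. By Eq.~\eqref{eq:params}, we also have $\eta T\alpha_m\le R^2$ and $\eta^2TG^2\le R^2$.

Let $S_0=(S+v)/2$ and $\Phi_t(w)=\E\,\dist^2(w+Z_T-Z_t,S_0)$. The noise $Z_T$ has at most the variance of $Z/2$. So (F4) and Eq.~\eqref{eq:coupling} give
\[
\Phi_0(0)\le\tfrac14\E\|Z-U-v\|^2\le2R^2 .
\]
The gradient of $\Phi_t$ is $2$-Lipschitz and equals $2(w-\E\,\Pi_{S_0}(w+Z_T-Z_t))$, where $\Pi$ denotes projection. The expected projection lies in the convex set $S_0$. Hence $\nabla\Phi_t(w_t)=(w_t-u_t)+(w_t-v)$ for some $u_t\in S$, and
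\[
\E[\Phi_{t+1}(w_{t+1})\mid w_t]=\Phi_t(w_t-\eta g_t)\le\Phi_t(w_t)-\eta(A_t-2\alpha_m)+\eta^2G^2 .
\]
Summing over $t$ gives $\eta T\,\E A\le5R^2$, which is the second claim.

For the third claim, expand $\|w_{t+1}-v\|^2$, use $\ip{g_t}{w_t-v}\ge-\alpha_m$, and sum over the steps. This gives
\[
\E\|w_t-v\|^2\le\E\|Z_t-v\|^2+3R^2 .
\]
Since $w_t=Z_t-y_t$, it follows that $\E\|y_t\|^2\le2\E\ip{y_t}{Z_t-v}+3R^2$. Apply Eq.~\eqref{eq:At} with $u=\Pi_S(Z_t)$:
\[
2\ip{y_t}{Z_t-v}\le2\eta TA+2\|y_t\|\dist(Z_t,S)\le2\eta TA+\tfrac12\|y_t\|^2+2\dist^2(Z_t,S).
\]
By (F4) and Eq.~\eqref{eq:coupling}, $\E\,\dist^2(Z_t,S)\le2R^2$. Thus $\frac12\E\|y_t\|^2\le17R^2$.
\end{proof}

\subsection{Lower Bound for All Private Algorithms}\label{sec:lower}

The proof has two ideas. A private algorithm that is accurate on easy tasks must return a model of large norm. A small set of clients who are harmed by that norm can then be added without being noticed.

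For the local model we need the following lemma. It uses the product structure of transcripts, as in \cite{duchi,joseph}.

\begin{lem}\label{lem:local}
Fix a local protocol and a pilot. Let $P$ and $P'$ be the laws of the transcript under two product distributions of the losses. Suppose that each client's two marginals either agree, or differ by moving mass at most $\pi$ between the zero loss and one other loss. In the latter case, suppose the second marginal gives the zero loss mass at least $1/2$. Then $\KL(P\|P')\le4\pi^2b^2$.
\end{lem}

\begin{proof}
The density of a transcript is a product of one factor per client, each depending only on that client's loss. Averaging over independent losses preserves this form. Hence $\KL(P\|P')=\sum_i\KL(P\|P^{(i)})$, where $P^{(i)}$ switches only client $i$ to its second marginal.

Let $P_f$ and $P_0$ be the laws when client $i$ holds the other loss and the zero loss, respectively, and the remaining clients follow the first distribution. Then $|P-P^{(i)}|\le\pi|P_f-P_0|$ and $P^{(i)}\ge P_0/2$. Privacy at order $2$ and joint convexity of $\chi^2$ give
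\[
\KL(P\|P^{(i)})\le\chi^2(P\|P^{(i)})\le2\pi^2\chi^2(P_f\|P_0)\le2\pi^2(e^{\epsilon^2}-1)\le4\pi^2\epsilon^2 .
\]
Summing over $i$ finishes the proof.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
There are universal constants $0<c<1<C$ such that the following holds in both models. Let $h\ge1$ be an integer, let $m_1=Ch\log2K$, and let
\[
\sqrt{m_1}\le\lambda\le c\min\Big\{d^{1/4},\ \frac{b\sqrt h}{N+h}\Big\}.
\]
Every private algorithm with a pilot of size $N$ satisfies
\[
\err(m_1)\le c\,\frac{GR\lambda}{b}\quad\Longrightarrow\quad\err(C\lambda^2)\ge c\,\frac{GR\sqrt d}{\lambda b}.
\]
\end{theorem}

\begin{proof}
We take $C$ large and $c$ small. Set
\[
\pi=\frac{\lambda}{b\sqrt h},\qquad r=\frac{R}{8\sqrt h},\qquad\varrho=\frac{r\sqrt d}{40\pi b}=\frac{R\sqrt d}{320\lambda}.
\]
Let $\pi'=100/b$ in the central model and $\pi'=1/(10b)$ in the local model. The assumptions give $\pi b\ge100$, $\pi(N+h)\le c$, $\varrho\ge4R$ and $b\ge1000$. It follows that $\pi\ge\pi'$ and $\pi'K\ge100$.

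\textbf{Step 1 (Construction).}
Independently, each client has type $a\in[h]$ with probability $\pi$ for each $a$, is \emph{rare} with probability $\pi'$, and is \emph{null} otherwise. Draw $u_1,\dots,u_h$ and $z_1,\dots,z_K$ independently from $\mathcal N(0,I_d/d)$. A client $i$ of type $a$ has the feature $x_i=u_a+z_i$ in the central model and $x_i=u_a$ in the local model. Its loss is $\frac G2(r-\ip{x_i}w)_+$ if $\|x_i\|\le2$, and zero otherwise. Null clients have zero loss. Rare clients have zero loss in the federation $\mathcal D_0$, and the loss $G(\|w\|-\varrho/2)_+$ in the federation $\mathcal D_1$.

Let $\bar u=\sum_au_a$. Let $\mathcal G$ be the event that $\|\bar u\|\le2\sqrt h$ and that every feature satisfies $\|x_i\|\le2$ and $\ip{x_i}{\bar u}\ge\frac12$. Gaussian tail bounds give $\Pr(\mathcal G^c)\le O(K)e^{-\Omega(d/h)}$. Since $d/h\ge C\sqrt d\log2K$, this probability is at most $10^{-4}/d$.

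On $\mathcal G$, the point $u=4r\bar u$ has norm at most $R$ and satisfies $\ip{x_i}u\ge2r$. All losses of $\mathcal D_0$ vanish on $u+Y_0$, and all losses of $\mathcal D_1$ vanish on $u+Y_1$, where
\[
Y_0=\{z:|\ip{x_i}z|\le r\text{ for all features }x_i\},\qquad Y_1=Y_0\cap\{\|z\|\le\varrho/4\}.
\]
For $m\ge m_1$, a union bound gives $\gamma_m(Y_0)\ge1-2Ke^{-m/(512h)}\ge\frac34$. For $m=C\lambda^2$, Markov's inequality gives $\gamma_m(\|z\|>\varrho/4)\le\frac14$. By Lemma~\ref{lem:class}(b), on $\mathcal G$ we have $\mathcal D_0\in\mathcal C_{m_1}$ and $\mathcal D_1\in\mathcal C_{C\lambda^2}$. Both have $F^*=0$.

\textbf{Step 2 (A model of small norm has little correlation with the features).}
Let $W$ be the output on $\mathcal D_0$, and let $W'=W\one\{\|W\|\le\varrho\}$. Let $n_a$ be the number of clients of type $a$, and let $\bar x_a$ be their mean feature. Let $\mathcal E_a$ be the event that $n_a\ge\pi K/2$ and no pilot client has type $a$. Then $\Pr(\mathcal E_a)\ge1-4/(\pi K)-N\pi\ge0.9$. We claim that
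\begin{equation}\label{eq:corr}
\E\big[\one_{\mathcal E_a}\ip{W'}{\bar x_a}\big]\le\frac{4\pi b\varrho}{\sqrt d}=\frac r{10}.
\end{equation}

\emph{Central model.} This is a fingerprinting argument \cite{buv,dssuv}. Condition on the types, on the pilot indices and on the features of the other types, with $\mathcal E_a$ holding. The pilot is then fixed. Sums below run over the clients of type $a$. The Gaussian vector $\sum_iz_i-u_a$ is uncorrelated with every $x_i$, so it is independent of $W'$. Therefore
\[
\E\ip{W'}{\bar x_a}=(1+1/n_a)\sum_i\E\ip{W'}{z_i}.
\]
Let $X=\ip{W'}{z_i}$. Let $X'$ be the same inner product when $W'$ is computed with $x_i$ replaced by $u_a+z_i'$, for a fresh copy $z_i'$. Then $X'$ is symmetric and $\E|X'|\le\varrho/\sqrt d$. Both variables are bounded by $\varrho\|z_i\|$. Applying privacy to their positive and negative parts gives
\[
\E X\le\tfrac12(e^\epsilon-e^{-\epsilon})\E|X'|+2\delta\varrho\le2\epsilon\varrho/\sqrt d .
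\]
Since $\E n_a=\pi K$, Eq.~\eqref{eq:corr} follows.

\emph{Local model.} Condition on the pilot indices, on their types (none equal to $a$), and on all $u_{a'}$ with $a'\ne a$. Compare with the experiment in which the clients of type $a$ are made null. By Lemma~\ref{lem:local}, the two joint laws of $u_a$ and the transcript have divergence at most $4\pi^2b^2$. In the comparison experiment $W'$ is independent of $u_a$. There, $X=\ip{W'}{u_a}$ satisfies $\E e^{\theta|X|}\le2e^{\theta^2\varrho^2/(2d)}$. Apply (F3) and optimize over $\theta$. In the true experiment,
\[
\E|X|\le\frac{\varrho}{\sqrt d}\sqrt{2(4\pi^2b^2+\log2)}\le\frac{4\pi b\varrho}{\sqrt d}.
\]
This proves Eq.~\eqref{eq:corr}.

\textbf{Step 3 (Accuracy forces a large norm).}
Let $J_a=(r-\ip W{\bar x_a})_+$. On $\mathcal G$, convexity gives $F(W)\ge\frac{G\pi}4\sum_a\one_{\mathcal E_a}J_a$. The assumed bound on $\err(m_1)$ therefore implies
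\[
\frac1h\sum_a\E[\one_{\mathcal G\cap\mathcal E_a}J_a]\le32cr\le\frac r{10}.
\]
On $\mathcal E_a$ we have the pointwise inequality
\[
r\one\{\|W\|\le\varrho\}\le\ip{W'}{\bar x_a}+\one_{\mathcal G}J_a+\one_{\mathcal G^c}(r+\varrho\|\bar x_a\|).
\]
By Cauchy--Schwarz and $\varrho\le r\sqrt d$, the last term contributes at most $r/10$ in expectation. Multiply by $\one_{\mathcal E_a}$, take expectations and average over $a$. This gives $\Pr(\|W\|\le\varrho)\le0.3+0.1$. So $\|W\|>\varrho$ with probability at least $0.6$ on $\mathcal D_0$.

\textbf{Step 4 (The rare clients go unnoticed).}
Let $\mathcal H$ be the event that $\mathcal G$ holds, that no pilot client is rare, and that the number of rare clients lies in $[\frac12\pi'K,\frac32\pi'K]$. Then $\Pr(\mathcal H)\ge0.9$. Let $p$ be the probability that $\mathcal H$ holds and the output on $\mathcal D_1$ has norm greater than $\varrho$.

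In the central model, on $\mathcal H$ the two federations give the same pilot and differ in at most $150/\epsilon$ clients. Group privacy gives $p\ge\frac12e^{-150}-\delta/\epsilon=\Omega(1)$.

In the local model, condition on $u_1,\dots,u_h$, on the pilot indices and on their types (none rare). Lemma~\ref{lem:local} and Pinsker's inequality bound the total variation distance between the two outputs by $\sqrt2\pi'b\le0.15$. Hence $p\ge0.6-N\pi'-0.15-0.1=\Omega(1)$.

On the event defining $p$, the rare clients contribute at least $\pi'G\varrho/4$ to $F$. Thus $\err(C\lambda^2)\ge p\pi'G\varrho/4=\Omega(GR\sqrt d/(\lambda b))$.
\end{proof}

\subsection{Parameter Design without a Pilot}\label{sec:nopilot}

Algo.~\ref{alg:tune} trains at logarithmically many levels in parallel and then validates once. Write $\varphi_i(w)=f_i(w)-f_i(0)$, and let $p_w(x)$ be the fraction of clients with $\varphi_i(w)>x$. The score of a model is a clipped mean plus an estimate of the upper tail.

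\begin{algorithm}[htbp]
\caption{Parameter design with lowest level $m_0$, norm cap $\Lambda$ and clipping level $B$}
\label{alg:tune}
\begin{algorithmic}[1]
\STATE At each level $2^jm_0$, $0\le j\le\lceil2\log_2b\rceil$, perform $M=\lceil\log_2(2bd)\rceil$ independent runs with budget $b_1$ and $T=\lceil b^2/m_0\rceil$.
\STATE Each run gives the candidate $\bar w$. Replace every candidate of norm above $\Lambda$ by $0$, and add the candidate $0$.
\STATE For each candidate $w$, compute a noisy average $\tilde c_w$ of the values $\varphi_i(w)/B$ clipped to $[-1,1]$. For each $B_l=2^lB<G\Lambda$ with $l\ge0$, compute a noisy version $\tilde p_w(B_l)$ of $p_w(B_l)$. Each average has cost $b_1$.
\STATE Return the candidate $\hat w$ that minimizes $V(w)=B\tilde c_w+\sum_lB_l\,(\tilde p_w(B_l)-\tau)_+$.
\end{algorithmic}
\end{algorithm}

For our choices of $\Lambda$ and $B$, the numbers of runs and of validation averages are polylogarithmic. The protocol is therefore private for some $b_1=\tilde\Theta(b)$. Each validation noise has standard deviation $2/b_1$. We choose $\tau=\tO(1/b)$ so that, with probability at least $1-1/(2bd)$, all these noises are at most $\tau$ in absolute value. We call this the \emph{noise event}.

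The next lemma shows that clipping at $\tO(GR)$ is harmless at a correct level, even though $\bar w$ may have a very large norm.

\begin{lem}\label{lem:clients}
For a federation in $\mathcal C_m$ there are numbers $\Delta_i\ge0$ with $\frac1K\sum_i\Delta_i\le\alpha_m$ and the following property. For each run at a level $m'\ge m$ there is a random variable $D\ge0$ with $\E D^2=O(R^2\log2K)$ and
\[
-GD\le\varphi_i(\bar w)\le\Delta_i+GD\qquad\text{for all }i .
\]
\end{lem}

\begin{proof}
Let $\Delta_i=\E f_i(U)-f_i(v)$. These numbers are nonnegative by Jensen's inequality, and their mean is $\E F(U)-F(v)\le\alpha_m$.

Write $\bar w=\bar Z-\bar y$, where bars denote averages over $t<T$. The vector $\bar Z$ is an isotropic Gaussian with at most the variance of $Z$. By (F4) and Eq.~\eqref{eq:coupling},
\[
f_i(0)\le\E f_i(\bar Z)\le\E f_i(Z)\le\E f_i(U)+\sqrt2GR\le f_i(0)+\Delta_i+3GR .
\]
Take $D=3R+\|\bar y\|+\max_i|f_i(\bar Z)-\E f_i(\bar Z)|/G$. Its second moment is bounded by Lemma~\ref{lem:run} and (F2).
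\end{proof}

\begin{theorem}[No pilot]\label{thm:nopilot}
Let $m_0\ge1$, $\Lambda=C'R(1+\sqrt{d/m_0})$ and $B=C'GR\sqrt{\log2K}$, for a large universal constant $C'$. Algo.~\ref{alg:tune} uses $\lceil b^2/m_0\rceil+1$ rounds and satisfies
\[
\err(m)\le\tO\Big(\frac{GR}b\Big)\cdot
\begin{cases}
\sqrt{m_0},&m\le m_0,\\
\sqrt m+\sqrt{d/m_0},&m>m_0 .
\end{cases}
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:class}(a), we may assume $m\ge m_0$.

\textbf{Step 1 (A low score implies a low loss).}
Let $H(w)=\int_B^\infty\min\{p_w(x),2\tau\}\,dx$. Since $p_w$ is nonincreasing and vanishes from $G\Lambda$ on,
\[
\frac1K\sum_i(\varphi_i(w)-B)_+=\int_B^\infty p_w(x)\,dx\le H(w)+\sum_lB_l\,(p_w(B_l)-2\tau)_+ .
\]
On the noise event, every candidate therefore satisfies
\begin{equation}\label{eq:sound}
F(w)-F(0)\le V(w)+\tau B+H(w).
\end{equation}

\textbf{Step 2 (Some candidate has a low score).}
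Suppose the grid contains a level in $[m,2m]$. Call a run at this level \emph{good} if
\[
F(\bar w)-F^*\le30GR\sqrt{2m}/b_1,\qquad GD\le B/2,\qquad\|\bar w\|\le\Lambda .
\]
We have $\E\|\bar w\|\le R\sqrt{d/m_0}+6R$. By this bound, Lemmas~\ref{lem:run} and~\ref{lem:clients} and Markov's inequality, each condition fails with probability at most $1/6$. So some run is good with probability at least $1-2^{-M}$.

In a good run every $\varphi_i(\bar w)$ is at least $-B$, so clipping cannot increase it. Moreover, $\varphi_i(\bar w)>B$ implies $\varphi_i(\bar w)\le2\Delta_i$. Hence
\[
\sum_lB_l\,p_{\bar w}(B_l)\le\frac2K\sum_i\varphi_i(\bar w)\one\{\varphi_i(\bar w)>B\}\le4\alpha_m .
\]
On the noise event it follows that
\begin{equation}\label{eq:complete}
\min_wV(w)\le F^*-F(0)+\tO(\alpha_m).
\end{equation}
If the grid has no such level, then $m\ge b^2$. In that case $F(0)-F^*\le\alpha_m+G\|v\|\le3\alpha_m$ and $V(0)\le\tau B$, so Eq.~\eqref{eq:complete} still holds.

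\textbf{Step 3 (The remaining tail).}
By Eqs.~\eqref{eq:sound} and~\eqref{eq:complete}, with probability at least $1-1/(bd)$,
\begin{equation}\label{eq:oracle}
F(\hat w)-F^*\le\tO(\alpha_m)+H(\hat w).
\end{equation}
In all cases $F(\hat w)-F^*\le\alpha_m+G(\Lambda+2R)$, so the failure event adds $O(\alpha_m)$ to the expectation.

Every candidate has $H(w)\le2\tau G\Lambda$. This proves the bound for $m>m_0$. If $m=m_0$, then Lemma~\ref{lem:clients} applies to \emph{every} run. Splitting the integral at $GD$ gives $H(\bar w)\le2\tau GD+\alpha_m$, and $H(0)=0$. The maximum of $D$ over polylogarithmically many runs has expectation $\tO(R)$. Thus $\E H(\hat w)=\tO(\alpha_m)$.
\end{proof}

\begin{remark}
With $h=1$ and $\lambda\approx\sqrt{m_0}$, Thms.~\ref{thm:lower} and~\ref{thm:nopilot} match up to logarithms. The proof also shows who bears the price. The term $H(\hat w)$ is at most the contribution above $B$ of the $\lceil2\tau K\rceil=\tO(K/b)$ clients with the largest $\varphi_i(\hat w)$. If their values are capped at $B$, Eq.~\eqref{eq:oracle} gives error $\tO(\alpha_m)$ for all $m\ge m_0$.
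\end{remark}

\subsection{Parameter Design with a Pilot}\label{sec:pilot}

We use the pilot to replace each large candidate by a small one, which is easy to validate. Fitting the losses $f_i$ on the pilot would give the slow rate $1/\sqrt N$. Instead, we use the private trajectory to define new losses that are nonnegative and whose average nearly vanishes at the optimum. Such losses can be learned at the rate $1/N$.

Given a run at level $m$, define
\begin{equation}\label{eq:surrogate}
\ell_i(w)=f_i(w)-\frac1T\sum_{t<T}\big(f_i(w_t)+\ip{\nabla f_i(w_t)}{w-w_t}\big).
\end{equation}
Each $\ell_i$ is nonnegative, convex and $2G$-Lipschitz. The server can compute it for a pilot client at no privacy cost.

Take pilot clients $i_1,\dots,i_n$. Let $\zeta=(8\log(en))^{-1/2}$ and $\theta=\zeta\sqrt m/(2GR)$. Let $Q_j$ have density proportional to $\exp(-\theta(\ell_{i_1}+\dots+\ell_{i_j}))$ with respect to $\gamma_m$. The \emph{distilled model} is
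\begin{equation}\label{eq:distill}
w^\circ=\frac1n\sum_{j=0}^{n-1}\E_{w\sim Q_j}[w].
\end{equation}
This is aggregation by exponential weights \cite{juditsky}, applied to the losses in Eq.~\eqref{eq:surrogate}.

\begin{lem}\label{lem:distill}
Let the federation be in $\mathcal C_m$, let $1\le n\le b$, and let $b_1=\tilde\Theta(b)$. Then
\[
\E\|w^\circ\|^2\le4R^2b/b_1,\qquad\E F(w^\circ)-F^*\le\tO(GR\sqrt m/n).
\]
\end{lem}

\begin{proof}
\textbf{Step 1 (The new problem is nearly realizable).}
Let $\bar\ell=\frac1K\sum_i\ell_i$ and $\psi=F-\bar\ell$. The function $\psi$ is affine with slope $y_T/(\eta T)$. Moreover,
\[
F^*+\alpha_m-A\le\psi(v)\le F(v)\le F^*+\alpha_m .
\]
Since $\nu$ is supported on $S$ and has mean $v$, we get $\E_\nu\bar\ell=\E_\nu F-\psi(v)\le A$.

\textbf{Step 2 (A fast rate).}
Let $X=\theta\ell_i(w)$ with $w\sim Q_j$, for any fixed $i$ and $j$. Then $X\ge0$, and by (F2) it is sub-Gaussian with parameter $\zeta$. We claim that
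\begin{equation}\label{eq:fast}
\E X\le-2\log\E e^{-X}+1/n .
\end{equation}
If $\E X\ge\zeta^2$, this follows from $\log\E e^{-X}\le-\E X+\zeta^2/2$. Otherwise $\E X<\frac12$, and so
\[
\E(X-1)_+\le\int_{1/2}^\infty e^{-x^2/(2\zeta^2)}\,dx\le1/n .
\]
Also $-\log\E e^{-X}\ge\E(1-e^{-X})\ge\frac12\E\min\{X,1\}$. These two bounds prove Eq.~\eqref{eq:fast}.

Let $L_j=-\log\E_{\gamma_m}\exp(-\theta(\ell_{i_1}+\dots+\ell_{i_j}))$. Then $0=L_0\le L_1\le\dots\le L_n$. By (F3),
\[
L_n\le m+\theta\sum_{j\le n}\E_\nu\ell_{i_j}.
\]
The pilot indices are independent of the run, so Step 1 gives $\E L_n\le m+\theta n\,\E A$.

Apply Eq.~\eqref{eq:fast} to $\ell_{i_j}$ under $Q_{j-1}$. Its right side is $2(L_j-L_{j-1})+1/n$. Summing over $j$ gives $\theta\sum_j\E_{Q_{j-1}}\ell_{i_j}\le2L_n+1$. The index $i_j$ is uniform and independent of the run and of $Q_{j-1}$, and $\bar\ell$ is convex. Therefore
\begin{equation}\label{eq:ellbar}
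\E\bar\ell(w^\circ)\le2\E A+\frac{3m}{\theta n}=\tO(GR\sqrt m/n).
\end{equation}

\textbf{Step 3 (The norm).}
Since the losses are nonnegative, $\KL(Q_j\|\gamma_m)\le L_j\le L_n$. Lemma~\ref{lem:run} and $n\le b$ give $\theta n\,\E A\le mb/b_1$. By (F1),
\[
\E\|w^\circ\|^2\le\frac{2R^2}m\E L_n\le4R^2b/b_1 .
\]

\textbf{Step 4 (The original loss).}
By Step 1,
\[
F(w^\circ)=\bar\ell(w^\circ)+\psi(w^\circ)\le\bar\ell(w^\circ)+F^*+\alpha_m+\frac{\|y_T\|\,\|w^\circ-v\|}{\eta T}.
\]
By Cauchy--Schwarz, Lemma~\ref{lem:run} and Step 3, the last term has expectation $\tO(R^2/(\eta T))=\tO(\alpha_m)$. Eq.~\eqref{eq:ellbar} and $n\le b$ finish the proof.
\end{proof}

\begin{theorem}[With a pilot]\label{thm:pilot}
For $N\ge1$ and $m_0\ge1$, there is a private protocol with at most $\lceil b^2/m_0\rceil+1$ rounds whose output has norm $\tO(R)$ and which satisfies
\[
\err(m)\le\tO\Big(GR\sqrt m\,\Big(\frac1b+\frac1N\Big)\Big)\qquad\text{for all }m\ge m_0 .
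\]
\end{theorem}

\begin{proof}
If $N<M$, output $0$. Its error is at most $\alpha_m+2GR$, which meets the bound.

Otherwise, take $M$ disjoint batches of $n=\lfloor\min\{N/M,b\}\rfloor$ pilot draws. Run Algo.~\ref{alg:tune} with the distilled model $w^\circ$ in place of $\bar w$, using a different batch for each of the $M$ runs at a level. Set $\Lambda=4R\sqrt{b/b_1}$ and $B=G\Lambda$.

No value is clipped and the tail sum is empty. On the noise event, $V(w)$ is therefore within $\tau B=\tO(GR/b)$ of $F(w)-F(0)$ for every candidate.

Suppose the grid contains a level $m'\in[m,2m]$. By Lemma~\ref{lem:class}(a) the federation is in $\mathcal C_{m'}$. By Lemma~\ref{lem:distill} and Markov's inequality, each run at this level gives, with probability at least $1/2$, a candidate of norm at most $\Lambda$ and excess loss $\tO(GR\sqrt m/n)$. These $M$ trials are independent. If there is no such level, the candidate $0$ has excess loss at most $3\alpha_m$. The failure event has probability at most $1/(bd)$ and adds $\tO(\alpha_m)$, as in the proof of Thm.~\ref{thm:nopilot}.
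\end{proof}

\subsection{The Optimal Price}\label{sec:price}

\begin{theorem}[Main theorem]\label{thm:price}
In both the central and the local model, for all integers $m_*\ge1$ and $N\ge0$,
\[
\Price(m_*,N)=\tilde\Theta\left(\max\left\{1,\ \min\left\{\Big(\frac{\sqrt d}{m_*}\Big)^{1/3},\ \frac{b}{\sqrt{(N+1)(N+m_*)}}\right\}\right\}\right).
\]
The upper bound needs at most $\lceil b^2/m_*\rceil+1$ rounds. The lower bound holds for any number of rounds.
\end{theorem}

\begin{proof}
\textbf{Upper bound.}
Let $\rho=\max\{1,(\sqrt d/m_*)^{1/3}\}$, and apply Thm.~\ref{thm:nopilot} with $m_0=\rho^2m_*$. For $m_*\le m\le m_0$, the ratio $\err(m)/\alpha_m$ is $\tO(\rho)$. For $m>m_0$, it is $\tO(1+\sqrt d/m_0)=\tO(\rho)$. This gives the first term of the minimum.

If $N\ge m_*$, Thm.~\ref{thm:pilot} with $m_0=m_*$ gives the ratio $\tO(1+b/N)$. If $N<m_*$, run one pass of stochastic subgradient descent on the pilot, or output $0$ when $N=0$. The standard bound against the comparator $v$ gives error $\alpha_m+O(GR/\sqrt{N+1})$. The ratio is then $O(1+b/\sqrt{(N+1)m_*})$. These two cases give the second term.

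\textbf{Lower bound.}
Suppose an algorithm attains a ratio $\rho\ge1$. Take $c$ and $C$ from Thm.~\ref{thm:lower}, and set
\[
h=\min\{m_*,N+1\},\qquad\lambda=\frac\rho c\sqrt{Cm_*\log2K}.
\]
Then $\lambda\ge\sqrt{m_1}$, and Lemma~\ref{lem:class}(a) gives $\err(m_1)\le\err(Cm_*\log2K)\le cGR\lambda/b$. There are three cases.

\emph{Case-I ($\lambda>cb\sqrt h/(N+h)$).} We have $N+h\le2(N+1)$ and $h/m_*\ge(N+1)/(N+m_*)$. Hence $\rho=\tilde\Omega\big(b/\sqrt{(N+1)(N+m_*)}\big)$.

\emph{Case-II ($\lambda>cd^{1/4}$).} Then $\rho^3\ge\rho^2=\tilde\Omega(\sqrt d/m_*)$.

\emph{Case-III (neither inequality holds).} Thm.~\ref{thm:lower} applies. Since $\err(C\lambda^2)\le\rho\,\alpha_{C\lambda^2}$, it gives $\rho\sqrt C\lambda\ge c\sqrt d/\lambda$. Again $\rho^3=\tilde\Omega(\sqrt d/m_*)$.
\end{proof}

\section{Consequences for Parameter Design}

\subsection{Size of the Pilot}

Taking $m_*=1$ in Thm.~\ref{thm:price} gives Eq.~\eqref{eq:main}. Up to logarithms, a pilot of fewer than $b/d^{1/6}$ clients does not lower the price. Beyond that size the price falls as $b/N$, and it disappears at $N\approx b$.

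The two threat models differ sharply here. Under local privacy, a pilot of about $\sqrt K\epsilon$ clients is enough, which is a vanishing fraction of the federation. Under central privacy with constant $\epsilon$ and $d=K^{\Omega(1)}$, the pilot must have the size of the whole federation, up to logarithms.

\subsection{Effect of the Efficiency Constraint}

Suppose training is limited to $T\le b^2$ rounds. The benchmark is then of order $GR(\sqrt m/b+1/\sqrt T)$, which corresponds to $m_*=\lceil b^2/T\rceil$. Without a pilot, the price is
\[
\tilde\Theta\Big(\max\big\{1,\ \min\{(T\sqrt d/b^2)^{1/3},\ \sqrt T\}\big\}\Big).
\]
Short training, with $T\lesssim b^2/\sqrt d$, can thus be tuned on the private data at polylogarithmic cost. Public data become valuable when more rounds are allowed.

\subsection{Known Rates Cannot Be Combined}

The obstruction does not depend on our definition of $\mathcal C_m$. Take the central model with $\epsilon=1$, $N=0$ and $\delta$ inverse polynomial in $K$. Suppose an algorithm has the error $\tO(GR\sqrt{\mathrm{rank}}/K)$ of \cite{song} on generalized linear models with a minimizer of norm at most $R$.

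Follow the proof of Thm.~\ref{thm:lower} with $h=1$ and $\lambda$ a sufficiently large polylogarithm. Add to $\mathcal G$ the event that at most $4\lambda$ clients are not null, which fails with probability $e^{-\Omega(\lambda)}$. Then $\mathcal D_0$ is a generalized linear model of rank at most $4\lambda$, so the accuracy used in Step 3 holds.

The objective of $\mathcal D_1$ is $(4\lambda G/K)$-Lipschitz. Fix $\kappa>1/2$ and let $d=\lfloor(K/4\lambda)^{1/\kappa}\rfloor$. Its restricted Lipschitz coefficients, in the sense of \cite{li}, then satisfy $G_j\le Gj^{-\kappa}$. On such tasks, DP-SGD tuned to $\kappa$ has error $\tO(GRK^{1/(2\kappa+1)-1})$ \cite{li}. By Step 4, the given algorithm has error $\tilde\Omega(GRK^{1/(2\kappa)-1})$ on one of them, which is polynomially larger.

\section{Conclusion and Discussion}

The constant in the rule $k\sigma^2T=qK$ carries information that private data cannot supply cheaply. Not knowing it costs a factor $\min\{d^{1/6},b\}$ in the worst case, and about $b$ public clients are necessary and sufficient to remove this cost. This supports the proposal in \cite{gu} to bring in a public pilot. Our protocol uses the pilot differently, to shrink the trained models until they can be compared privately.

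The results concern the empirical loss of convex Lipschitz models, and we have not optimized the logarithmic factors. The lower bound relies on losses that grow with the norm of the model, so it says nothing about bounded metrics such as accuracy. The distillation step requires the means of log-concave distributions, and we have not analyzed its running time. It would be useful to find a first-order version of this step, and to determine the price for non-convex models.

\end{document}
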